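# Lazy Algorithms Cannot Always Be Made Private

Claude

*Autonomous unpublished manuscript*

## Abstract

Asi, Koren, Liu and Talwar turn lazy online algorithms into differentially private ones, assuming that the sampling distribution moves slowly and is updated multiplicatively. We show that no transformation tolerates even a tiny error in the multiplicative update. This holds even for problems that are easy to learn privately from i.i.d. data.

For each horizon $T$ we construct a finite problem with binary losses and three properties. A nearly multiplicative algorithm with $S$ switches has regret $\tilde O(\sqrt T+T/S)$. An $(\varepsilon,\delta)$-private algorithm has regret $\tilde O(\sqrt T+1/\varepsilon)$ whenever the losses are i.i.d. or shuffled. Yet an oblivious adversary forces regret at least $T-2$ on every $(\varepsilon,\delta)$-private algorithm with $\varepsilon\le T$ and $\delta\le T^{-2}$. We determine the minimax private regret of this problem up to logarithmic factors. We also give one problem, independent of the horizon, with the same upper bounds and private regret $\Omega(T/\log^3T)$.

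## 1 Introduction

An online learning problem consists of an action set $\mathcal X$ and a family $\mathcal L$ of losses $\ell:\mathcal X\to[0,1]$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\mathcal L$. In round $t$ the learner picks $x_t\in\mathcal X$ and then sees $\ell_t$. Its regret is
$$\mathbf{Reg}_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T\ell_t(x)\Big].$$

One route to differentially private (DP) online learning starts from a *lazy* algorithm, which seldom changes its action [AFKT23, AKST23]. Asi, Koren, Liu and Talwar [AKLT24] formulate this route as a general transformation, L2P. They require that consecutive sampling distributions be $(\eta,\delta_0)$-indistinguishable. They also require that each distribution be obtained from the previous one by reweighting with a function of the latest loss. We ask how far beyond these requirements a lazy-to-private transformation can go.

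Some restriction is needed, since a problem can be easy online and still impossible to learn privately from i.i.d. samples. It is natural to hope that this is the only obstacle. A problem with a good lazy algorithm *and* a good private algorithm for i.i.d. losses would then have a good private algorithm against oblivious adversaries. Recent work supports this hope: for experts and for convex optimization in fixed dimension, the two adversaries have the same private regret up to polylogarithmic factors [AFK+26].

We show that in general the gap is as large as it can be.

| | $\mathrm{poly}(T)$ experts (prior work) | Our problem |
|---|---|---|
| Non-private, $S$ switches | $\tilde\Theta(\sqrt T+T/S)$ [AT18] | $\tilde O(\sqrt T+T/S)$ |
| Private, i.i.d. losses | $\tilde\Theta(\sqrt T+1/\varepsilon)$ [AFKT23] | $\tilde O(\sqrt T+1/\varepsilon)$ |
| Private, oblivious adversary | $\tilde\Theta(\sqrt T+1/\varepsilon)$ [AFK+26] | at least $T-2$ |

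*Table 1: Regret for $1/T\le\varepsilon\le1$ and $0<\delta\le T^{-2}$. Tildes hide factors polylogarithmic in $T$ and $1/\delta$.*

### 1.1 Our contributions

**A problem that is easy for lazy learners and for private learners (Section 3).** We construct an explicit problem whose lazy algorithm meets the first requirement of L2P. It meets the second up to total variation distance $\delta_0$, and its regret grows only with $\log(1/\delta_0)$. The same problem has a private algorithm with regret $\tilde O(\sqrt T+1/\varepsilon)$ on any sequence presented in random order. Both algorithms compete with all of $\mathcal X$, and neither assumes realizability.

**Linear regret for every private algorithm (Section 4).** On this problem, an oblivious adversary makes every private algorithm err in all but two rounds in expectation, although some action never errs. The bound holds even if each action only has to be private on its own, so better composition or a better switching rule cannot help. The minimax private regret is $\tilde\Theta(\min\{T,\sqrt T+1/\delta\})$ for all $0\le\varepsilon\le T$.

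**The boundary for transformations (Section 4).** Our lazy algorithm has an error $\delta_0$ in each of the two requirements. We show that both errors are needed. For constant $\varepsilon$, an exactly multiplicative algorithm with the same guarantees would give private regret $\tilde O(\sqrt T)$. Indistinguishability with $\delta_0=0$ would give $\tilde O(T^{3/4})$, whatever the update rule.

### 1.2 Related work

**Private online learning.** The rate stated in [AKLT24] for $d$ experts is $\tilde O(\sqrt{T\log d}+T^{1/3}\log d/\varepsilon^{2/3})$, with a lower bound for a restricted family of switching algorithms. For polynomially many experts, [AFK+26] improves the rate to $\tilde O(\sqrt T+1/\varepsilon)$.

We do not use the rates of [AKLT24], and their batching step needs care. Any algorithm that is constant on predetermined batches of length $B$ has regret $\Omega(\sqrt{TB})$ against two experts whose losses are fair bits redrawn once per batch. For their choice $B=1/\varepsilon$ at $\varepsilon=T^{-1/4}$, this exceeds the stated rate. Proposition 4.4 proves directly the weaker consequence of their assumption that we compare against.

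**Separations.** For binary classification, private and online learnability are equivalent [ABL+22], and online learnable classes can be learned privately online in the realizable case [GL21]. The lower bounds we know for such classes against oblivious adversaries grow at most logarithmically in $T$ [CLN+24, LWY24, San26].

Larger gaps are known in other settings. Thresholds on a huge domain are easy to learn privately offline [BNS13], but they are hard online even without privacy. The recent separation of online from private learnability in [Sep26] is already hard for private learners on i.i.d. data. Polynomial gaps are known for adaptive adversaries [AFKT23] and for continually releasing the leader [JRSS23]. We know of no earlier problem with linear private regret against oblivious adversaries that becomes easy as soon as *either* the privacy constraint *or* the adversarial order is removed.

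**Techniques.** Our lower bound is a tracing argument in the tradition of [DNR+09, BUV14], as is that of [Sep26]. Examples that give away the answers on only one side of an ordering appear in Bun's computational separation [Bun20]. The idea that two inconsistent shares expose a secret comes from double-spending detection [CFN88]. Our recursion was suggested by Otto's construction of finite groups without short coset cycles [Ott12]. The upper bounds adapt fixed share [HW98], the conversion of mistake bounds into regret bounds [BPS09], distance to instability [DL09], the choosing mechanism [BNS13] and the doubling reduction of [AFKT23].

## 2 Preliminaries

### 2.1 Problem setup

Action sets are countable, and $T\ge2$. A *switch* is a round with $x_{t+1}\ne x_t$. A *shuffled adversary* fixes $T$ losses and presents them in uniformly random order. A regret bound against shuffled adversaries also holds for i.i.d. losses, by conditioning on the multiset of losses.

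We write $\mu\approx_{(\varepsilon,\delta)}\nu$ if $\mu(A)\le e^\varepsilon\nu(A)+\delta$ and $\nu(A)\le e^\varepsilon\mu(A)+\delta$ for all events $A$. Two loss sequences are *neighbors* if they differ in one round.

**Definition 2.1.** An algorithm is *$(\varepsilon,\delta)$-DP* if the laws of $(x_1,\dots,x_T)$ on any two neighbors are related by $\approx_{(\varepsilon,\delta)}$. It is *roundwise $(\varepsilon,\delta)$-DP* if this holds for each $x_t$ separately.

Roundwise privacy is the weaker requirement. Our algorithms are DP, and our lower bound applies to roundwise DP.

**Definition 2.2.** Let $\mu_t$ be the law of $x_t$ on input $\ell_1,\dots,\ell_{t-1}$.

- The algorithm is *$(\eta,\delta_0)$-stable* if $\mu_{t+1}\approx_{(\eta,\delta_0)}\mu_t$ for all inputs and all $t$.
- It is *$\delta_0$-multiplicative* if, for some fixed positive function $f$, the law $\mu_{t+1}$ is always within total variation distance $\delta_0$ of the distribution proportional to $\mu_t(x)f(\ell_t,x)$.

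Assumption 3.1 of [AKLT24] asks for an $(\eta,\delta_0)$-stable, $0$-multiplicative algorithm with $\eta\le1/10$.

### 2.2 Tools from privacy and probability

We use the following standard facts.

**Lemma 2.3 (Exponential mechanism; see [DR14]).** Suppose that every score changes by at most $\Delta$ between neighbors. Sampling with probability proportional to $\pi(x)e^{\lambda\cdot\mathrm{score}(x)}$, for a fixed prior $\pi$, is $(2\lambda\Delta,0)$-DP.

**Lemma 2.4 (Advanced composition; see [DR14]).** Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\lambda=\varepsilon/(10\sqrt{T\ln(2/\delta)})$. The composition of $T$ mechanisms that are each $(2\lambda,\delta/(2T))$-DP is $(\varepsilon,\delta)$-DP.

**Lemma 2.5 ([Hoe63]).** If $X\in[0,1]$, then $\ln\mathbb Ee^{u(X-\mathbb EX)}\le u^2/8$ for all real $u$. If $X$ is the sum of $n$ values drawn without replacement from a list of numbers in $[0,1]$, the bound is $nu^2/8$. Consequently, any $r$ such sums satisfy $\mathbb E\max_i|X_i-\mathbb EX_i|\le\sqrt{(n/2)\ln(2r)}$.

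The next result is needed only for the matching upper bound in Proposition 4.3.

**Theorem 2.6 ([AFK+26, Theorems 3 and 5]).** For $d$ experts with losses in $[0,1]$ and any $\varepsilon\in(0,1]$, some $(\varepsilon,0)$-DP algorithm has regret $(\sqrt T+1/\varepsilon)\cdot\mathrm{polylog}(dT)$ against oblivious adversaries.

## 3 A Problem with Lazy Algorithms and Private Algorithms

Our main result is the following theorem. Table 1 is the case $M=T$.

**Theorem 3.1.** For every integer $M\ge2$ there is a finite problem $\mathcal P_M$ with $\{0,1\}$-valued losses such that the following hold for every $T\ge2$.

**(a)** For all $\eta\in(0,1]$ and $\delta_0\in(0,1/T]$, some $(\eta,\delta_0)$-stable and $\delta_0$-multiplicative algorithm makes at most $\eta T+1$ switches in expectation and has, against oblivious adversaries,
$$\mathbf{Reg}_T=O\Big(\eta T+\frac{\log(MT/\delta_0)}{\eta}\Big).$$

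**(b)** For all $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, some $(\varepsilon,\delta)$-DP algorithm makes at most $\log_2T$ switches and has, against shuffled adversaries,
$$\mathbf{Reg}_T=O\Big(\sqrt{T\log(MT)}+\frac{\log T\,\log(MT/\delta)}{\varepsilon}\Big).$$

**(c)** Let $T\le M$, $\varepsilon\in[0,M]$ and $\delta\in[0,1]$. For every roundwise $(\varepsilon,\delta)$-DP algorithm, there is a loss sequence on which some action has zero loss and
$$\mathbf{Reg}_T\ge\sum_{t=0}^{T-1}\max\{1-t\delta,0\}-1.$$
This is at least $\frac12\min\{T,1/\delta\}-1$, and at least $T-2$ when $\delta\le T^{-2}$.

We prove (a) and (b) in this section and (c) in Section 4.

**Technique overview.** An action is a password with an expiry date. A loss is described by a *record*, which has a level and accepts certain passwords. In the hard sequence, the record of level $t$ arrives in round $t$.

There are two kinds of passwords. A *key* is known to a single record and stays valid in later rounds. A non-private learner can copy a key from the first record and never err again, but a private learner cannot. The *archive* with expiry $j$ is known to all records of level at least $j$. It can therefore be released privately, and it fits all records of level at most $j$. Archives solve the offline problem, but each has expired by the time an online learner sees it.

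The difficulty is that (a) and (b) must hold for *all* collections of records. An adversary could choose records that accept a common password but carry useless keys and archives. To prevent this, we order the passwords and make each one check all earlier ones. A record tests a password against a *share*, which lists some of its coordinates. Any number of mutually consistent records that do not own the password leave a coordinate hidden. Two records that disagree about an earlier password expose every coordinate. So either the keys and archives work, or the comparator itself is revealed.

**The construction.** Let $q=M^23^M$. A *type* is a pair $\tau=(j,i)$ with $1\le i\le j\le M$, and $j$ is its *expiry*. Order the types by increasing $j$ and then by decreasing $i$:
$$(1,1)<(2,2)<(2,1)<(3,3)<(3,2)<(3,1)<\dots<(M,1).$$
The archive type $(j,j)$ is *owned* by every level $h\in\{j,\dots,M\}$. For $i<j$, the key type $(j,i)$ is owned by level $i$ alone.

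Two functions *conflict* if they differ at a point where both are defined. We define the following finite objects by recursion on $\tau$.

1. A *$\tau$-prefix* is a tuple $v=(h,(c_\sigma)_{\sigma<\tau})$. Its *level* is $h\in[M]$, and its *$\sigma$-share* is a function $c_\sigma:D_\sigma(v|_\sigma)\to[q]$. Here $v|_\sigma$ is the $\sigma$-prefix obtained by dropping the shares of types $\ge\sigma$.
2. Two $\tau$-prefixes conflict if their $\sigma$-shares conflict for some $\sigma<\tau$. Let $\Lambda_\tau$ be the family of all sets of $\tau$-prefixes that contain no conflicting pair. Its members are the *coordinates* of type $\tau$.
3. For a $\tau$-prefix $v$, the domain of the next share is
$$D_\tau(v)=\begin{cases}\Lambda_\tau&\text{if the level of $v$ owns $\tau$,}\\ \{C\in\Lambda_\tau:v\notin C\}&\text{otherwise.}\end{cases}$$

A *record* $z$ is a tuple of the same form with a share $c_\tau(z)$ for every type. An *action* is a pair $(\tau,s)$ with $s:\Lambda_\tau\to[q]$. It *covers* $z$ if the level of $z$ is at most the expiry of $\tau$ and $s$ extends $c_\tau(z)$.

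The losses of $\mathcal P_M$ are
$$\ell_z(x)=\mathbf 1[x\text{ does not cover }z],$$
where $z$ is a record or the *blank* $\Box$, which no action covers. We fix an arbitrary default action $x^\circ$.

A learner can read a record $z$ from $\ell_z$. Its level $h$ is the least expiry of a covering action, and the covering actions determine every share of expiry at least $h$. If $h=1$, these are all the shares. If $h>1$, then $h$ does not own the last type $(M,1)$. The domain of that share omits exactly one singleton, $\{z|_{(M,1)}\}$, which gives the rest of $z$. We therefore treat the input as a sequence of records and blanks.

For such a sequence $Z$, call $(\tau,s)$ a *candidate* if $s=c_\tau(z)\cup c_\tau(z')$ for some records $z,z'$ in $Z$, possibly equal. Let $\mathcal C(Z)$ be the set of candidates. It can only grow when entries are added. If $Z$ has at most $T$ entries, then
$$|\mathcal C(Z)|\le N:=M^2T^2.$$

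Both upper bounds rest on the next lemma.

**Lemma 3.2.** Let $x=(\tau,s)$ cover records $z$ and $z'$. If their $\sigma$-shares conflict for some $\sigma\le\tau$, then $x\in\mathcal C(z,z')$.

*Proof.* Since $s$ extends both $\tau$-shares, we have $\sigma<\tau$. Thus $z|_\tau$ and $z'|_\tau$ conflict, and no $C\in\Lambda_\tau$ contains both. Hence $D_\tau(z|_\tau)\cup D_\tau(z'|_\tau)=\Lambda_\tau$, and the union of the two $\tau$-shares is $s$. ∎

### 3.1 Application to lazy learning

We first show that every comparator can be imitated by a short sequence of candidates.

**Lemma 3.3.** Fix an action $x^\star$. There is a rule that chooses $y_t$ from $z_1,\dots,z_{t-1}$, starting with $y_1=x^\circ$, and has the following properties on every input. Call $t$ a *miss* if $x^\star$ covers $z_t$ and $y_t$ does not.

1. There are at most three misses.
2. If $t$ is a miss, then $y_{t+1}\in\mathcal C(z_1,\dots,z_t)$. Otherwise $y_{t+1}=y_t$.

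*Proof.* Let $x^\star$ have type $\tau$ and expiry $j$, and let $z$ be a record of level $h$ that it covers. Put $\sigma=(j-1,h)$ if $h<j$, and $\sigma=(j,j)$ if $h=j$. In both cases $\sigma\le\tau$ and $h$ owns $\sigma$. So $(\sigma,c_\sigma(z))$ is an action in $\mathcal C(z)$, which we call the *proxy* of $z$.

After a miss in round $t$, move to $x^\star$ if it belongs to $\mathcal C(z_1,\dots,z_t)$, and otherwise to the proxy of $z_t$. Do not move in other rounds. This gives the second property.

Suppose a miss occurs in round $t$ while we hold the proxy $(\sigma,c_\sigma(z))$ of an earlier record $z$. If the level of $z_t$ is at most the expiry of $\sigma$, then the $\sigma$-shares of $z$ and $z_t$ conflict. By Lemma 3.2 we move to $x^\star$. Otherwise $\sigma$ has expiry $j-1$ and $z_t$ has level $j$, so we move to $x^\star$ or to a proxy of expiry $j$.

Thus after two misses we hold $x^\star$ or a proxy of expiry $j$. After three we hold $x^\star$, and no further miss occurs. ∎

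The lazy algorithm runs multiplicative weights and adds a little mass to the current candidates.

> **Algorithm 1: Lazy learner**
>
> **Input:** $\eta,\delta_0$. Set $\kappa=(1-\delta_0)e^{-\eta}$ and $x_1=x^\circ$, and let $\mu_1$ be the point mass at $x^\circ$.
>
> For $t=1,\dots,T$:
> 1. Play $x_t$ and observe $\ell_t=\ell_{z_t}$. Let $\nu_t\propto\mu_te^{-\eta\ell_t}$.
> 2. Let $u_t$ be uniform on $\mathcal C(z_1,\dots,z_t)$ if $z_t\ne\Box$, and let $u_t=\mu_t$ otherwise.
> 3. Set $\mu_{t+1}=(1-\delta_0)\nu_t+\delta_0u_t$.
> 4. With probability $\kappa$, keep $x_{t+1}=x_t$. Otherwise draw $x_{t+1}$ from $(\mu_{t+1}-\kappa\mu_t)/(1-\kappa)$.

The candidate set in step 2 is nonempty because every level owns $(1,1)$. A blank leaves $\mu_t$ unchanged.

*Proof of Theorem 3.1(a).* We have $e^{-\eta}\mu_t\le\nu_t\le e^\eta\mu_t$ pointwise, so $\mu_{t+1}\ge\kappa\mu_t$. Hence step 4 is well defined and $x_t\sim\mu_t$. The expected number of switches is at most $(1-\kappa)T\le\eta T+1$.

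Step 3 shows that the algorithm is $\delta_0$-multiplicative. It is stable because, for every set $A$,
$$\mu_{t+1}(A)\le e^\eta\mu_t(A)+\delta_0,\qquad \mu_t(A)\le(1-\delta_0)\mu_t(A)+\delta_0\le e^\eta\mu_{t+1}(A)+\delta_0.$$

Let $x^\star$ be a best action, and take $y_1,\dots,y_T$ from Lemma 3.3. If $t$ is a miss, then $\mu_{t+1}(y_{t+1})\ge\delta_0/N$. Otherwise $\mu_{t+1}(y_{t+1})\ge(1-\delta_0)\nu_t(y_t)$. Since $\mu_1(y_1)=1$ and $\delta_0\le1/T\le1/2$,
$$\sum_{t=1}^T\ln\frac{\nu_t(y_t)}{\mu_t(y_t)}\le\sum_{t=1}^{T-1}\ln\frac{\nu_t(y_t)}{\mu_{t+1}(y_{t+1})}\le T\ln\frac1{1-\delta_0}+3\ln\frac N{\delta_0}\le2+3\ln\frac N{\delta_0}.$$
On the other hand, Lemma 2.5 gives
$$\ln\frac{\nu_t(y_t)}{\mu_t(y_t)}=-\eta\ell_t(y_t)-\ln\mathbb E_{\mu_t}e^{-\eta\ell_t}\ge\eta\big(\mathbb E_{\mu_t}\ell_t-\ell_t(y_t)\big)-\frac{\eta^2}8.$$
The total loss of $(y_t)$ exceeds that of $x^\star$ by at most three. Therefore
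$$\mathbf{Reg}_T\le3+\frac{\eta T}8+\frac{2+3\ln(N/\delta_0)}\eta.\qquad∎$$

### 3.2 Application to private learning in random order

A private learner needs a good candidate that does not depend on just a few records. Let $Z$ have at most $T$ entries. Write $L_Z(x)$ for the total loss of $x$, and $\mathrm{ex}_Z(x)=L_Z(x)-\min_yL_Z(y)$ for its excess loss.

The *depth* $w_Z(x)$ is the least number of entries that must be replaced by blanks so that $x$ is not a candidate. It is positive exactly on $\mathcal C(Z)$. It changes by at most one between neighbors, since the differing entry can be blanked as well.

**Lemma 3.4.** Let $m\ge1$ be an integer. If some action covers more than $3m$ entries of $Z$, then some action $y$ has $w_Z(y)\ge m$ and $\mathrm{ex}_Z(y)\le3m$.

*Proof.* Let $x^\star$ be a best action, of type $\tau$, and let $I$ index the entries it covers. Join distinct $a,b\in I$ by an edge if $x^\star\in\mathcal C(z_a,z_b)$, and take a maximal matching. If the matching has at least $m$ edges, then blanking fewer than $m$ entries leaves an edge intact, and $y=x^\star$ works.

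Otherwise the set $J$ of unmatched indices spans no edge, and $|J|\ge|I|-2m>m$. Let $J_0\subset J$ index $m$ records of highest level, and let $h$ be the least level among them. The archive type $\sigma=(h,h)$ satisfies $\sigma\le\tau$, because $h$ is at most the expiry of $\tau$. By Lemma 3.2, no two records indexed by $J$ have conflicting $\sigma$-shares.

The levels of all records in $J_0$ own $\sigma$, so their $\sigma$-shares equal one function $s$ on all of $\Lambda_\sigma$. Each of these $m$ records makes $y=(\sigma,s)$ a candidate by itself. Hence $w_Z(y)\ge m$.

Every record in $J\setminus J_0$ has level at most $h$, and $s$ extends its $\sigma$-share. So $y$ covers at least $|I|-3m$ entries. ∎

> **Algorithm 2: Private selection**
>
> **Input:** $Z,\varepsilon,\delta$. Set $m=\lceil(8/\varepsilon)\ln(6NT/\delta)\rceil$.
> 1. Give each $x\in\mathcal C(Z)$ the score $\min\{w_Z(x),\,4m-\mathrm{ex}_Z(x)\}$. Give an extra symbol $\bot$ the score $m/2$.
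> 2. Sample from $\mathcal C(Z)\cup\{\bot\}$ with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/4)$.
> 3. Return the sample, replacing $\bot$ by $x^\circ$.

**Lemma 3.5.** For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, Algorithm 2 is $(\varepsilon,\delta)$-DP. Its output $y$ lies in $\mathcal C(Z)\cup\{x^\circ\}$ and satisfies $\mathbb E\,\mathrm{ex}_Z(y)\le4m+1$.

The proof is in Appendix A. We now run this selection on blocks of doubling length.

*Proof of Theorem 3.1(b).* Let $I_k=\{2^k,\dots,2^{k+1}-1\}\cap[T]$. Play $x^\circ$ on $I_0$. On each nonempty $I_{k+1}$, play the output $y_k$ of Algorithm 2 on the entries of $I_k$. Each entry is used in at most one independent call, so the algorithm is $(\varepsilon,\delta)$-DP. It makes at most $\log_2T$ switches.

Let $Z$ be the adversary's sequence before shuffling. Put $\bar\ell=L_Z/T$, and let $x^\star$ minimize $\bar\ell$. The set $F=\mathcal C(Z)\cup\{x^\circ,x^\star\}$ does not depend on the order, has size at most $N+2$, and contains every $y_k$. By Lemma 2.5,
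$$\Delta_k:=\max_{x\in F}\Big|\sum_{t\in I_k}\big(\ell_t(x)-\bar\ell(x)\big)\Big|\quad\text{satisfies}\quad\mathbb E\Delta_k=O\big(\sqrt{2^k\log N}\big).$$

Suppose $I_{k+1}$ is nonempty, and let $e_k$ be the excess loss of $y_k$ on $I_k$. Then $|I_k|=2^k$ and
$$0\le2^k\big(\bar\ell(y_k)-\bar\ell(x^\star)\big)\le e_k+2\Delta_k.$$
It follows that
$$\sum_{t\in I_{k+1}}\big(\ell_t(y_k)-\ell_t(x^\star)\big)\le2e_k+4\Delta_k+2\Delta_{k+1}.$$
Summing over $k$ and applying Lemma 3.5 gives $\mathbf{Reg}_T=O(m\log T+\sqrt{T\log N})$. ∎

## 4 Lower bound for all private algorithms

Draw independent uniform *secrets* $s_\tau:\Lambda_\tau\to[q]$, one for each type. For each level $h$, exactly one record $z_h$ of that level has all its shares extended by the secrets. Indeed, each prefix determines the domain of the next share, and the secret determines its values. Thus, for every record $\zeta$ of level $h$,
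$$z_h=\zeta\iff s_\tau\text{ extends }c_\tau(\zeta)\text{ for every }\tau.\tag{1}$$

The adversary presents $z_1,\dots,z_T$. The action $((M,1),s_{(M,1)})$ covers all of them, and a non-private learner can read it from $z_1$. The next lemma shows that an action cannot be guessed without seeing an owner of its type.

**Lemma 4.1.** Let $t\le M$ and $H\subseteq[t-1]$, and let $\tau$ be a type that no level in $H$ owns. Conditioned on $(z_h)_{h\in H}$, each fixed action of type $\tau$ covers $z_t$ with probability at most $1/q$.

*Proof.* By (1), the conditioning fixes the coordinates of the secrets that appear in these records and leaves all others uniform.

Consider $C=\{z_h|_\tau:h\in H\}$, which is determined by the conditioning. Its members agree with the same secrets, so they do not conflict, and $C\in\Lambda_\tau$. For $h\in H$, level $h$ does not own $\tau$ and $z_h|_\tau\in C$. Hence $C$ is outside the domain of $c_\tau(z_h)$. It follows that $s_\tau(C)$ is conditionally uniform on $[q]$.

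The prefix $z_t|_\tau$ has level $t\notin H$, so it is not in $C$. Thus $C$ always lies in the domain of $c_\tau(z_t)$. An action $(\tau,s)$ can cover $z_t$ only if $s(C)=s_\tau(C)$, which has probability $1/q$. ∎

*Proof of Theorem 3.1(c).* Fix $t\le T$. Only actions of expiry at least $t$ can cover $z_t$. An archive type of such expiry has no owner in $[t-1]$, and a key type has only one owner. We can therefore partition these actions into $\mathcal X_0,\dots,\mathcal X_{t-1}$, where the types in $\mathcal X_0$ have no owner in $[t-1]$ and, for $i\ge1$, those in $\mathcal X_i$ are owned by level $i$ alone.

Lemma 4.1 with $H=[t-1]$ gives
$$\Pr[x_t\in\mathcal X_0\text{ and }x_t\text{ covers }z_t]\le1/q.$$

For $1\le i<t$, let $x_t^{(i)}$ be the action played in round $t$ when $z_i$ is replaced by a blank. For fixed secrets, the two inputs are neighbors, and the actions in $\mathcal X_i$ that cover $z_t$ form a fixed set. We apply roundwise privacy to that set and average over the secrets:
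$$\Pr[x_t\in\mathcal X_i\text{ and }x_t\text{ covers }z_t]\le e^\varepsilon\Pr[x^{(i)}_t\in\mathcal X_i\text{ and }x^{(i)}_t\text{ covers }z_t]+\delta\le\frac{e^\varepsilon}q+\delta.$$
The last step is Lemma 4.1 with $H=[t-1]\setminus\{i\}$. It applies because $x_t^{(i)}$ depends only on $(z_h)_{h\in H}$ and the algorithm's coins.

Adding these bounds and using $t,\varepsilon\le M$, we obtain
$$\Pr[x_t\text{ covers }z_t]\le\frac{te^\varepsilon}q+(t-1)\delta\le\frac1M+(t-1)\delta.$$
The expected loss in round $t$ is therefore at least $\max\{1-(t-1)\delta,0\}-1/M$. Sum over $t$ and fix secrets for which the expected total loss is at least its average. The best action has zero loss, so this proves the bound.

The sum in the bound is at least $\int_0^{\min\{T,1/\delta\}}(1-u\delta)\,du$, which gives both stated consequences. ∎

We close with three complements, proved in Appendix B. First, the problem need not depend on the horizon.

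**Corollary 4.2.** There is a single countable problem with the following properties for every $T\ge2$. Parts (a) and (b) of Theorem 3.1 hold with $M$ replaced by $T$. Every roundwise $(\varepsilon,\delta)$-DP algorithm with $\varepsilon\le T$ and $\delta\le1/T$ has regret at least $(T/2-1)/\lceil\log_2T\rceil^3$ against some oblivious adversary.

Second, the dependence on $\delta$ in Theorem 3.1(c) is tight.

**Proposition 4.3.** For $0\le\varepsilon\le T$ and $0<\delta\le1$, the minimax regret of $(\varepsilon,\delta)$-DP algorithms for $\mathcal P_T$ against oblivious adversaries is $\min\{T,\sqrt T+1/\delta\}$, up to factors polylogarithmic in $T$.

Third, making either property in Definition 2.2 exact restores a transformation. Part (i) below follows Lemma 3.6 of [AKLT24]. Part (ii) uses the initial distribution as a prior, an idea applied to pure private learners in [GHM19].

**Proposition 4.4.** Let $\varepsilon,\delta,\lambda$ be as in Lemma 2.4. Suppose a problem has an $(\eta,\delta_0)$-stable algorithm with regret at most $R$ on every sequence of length $T$.

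(i) If the algorithm is $0$-multiplicative, $\eta\le\lambda$ and $\delta_0\le\delta/(8T)$, then some $(\varepsilon,\delta)$-DP algorithm has regret at most $R$.

(ii) If $\delta_0=0$, then some $(\varepsilon,\delta)$-DP algorithm has regret at most $R+\eta T/\lambda+\lambda T/8$.

Suppose $R=\tilde O(\eta T+1/\eta)$ is available for every $\eta$, as in Theorem 3.1(a). Then (i) gives regret $\tilde O(\sqrt T/\varepsilon)$, and (ii) with $\eta=\sqrt\varepsilon\,T^{-3/4}$ gives $\tilde O(T^{3/4}/\sqrt\varepsilon)$. With an inverse-polynomial error in both properties, Theorem 3.1(c) rules out any bound below $T-2$ for $\delta\le T^{-2}$.

## 5 Conclusion

Laziness and private learning from i.i.d. data, even when both achieve nearly the rates of a two-expert problem, do not guarantee a useful private regret bound against oblivious adversaries. Exact multiplicativity is therefore a substantive hypothesis of the lazy-to-private approach.

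Two questions remain. Our action set has tower size in $T$, while Theorem 2.6 only forces $\log|\mathcal X|\ge T^{\Omega(1)}$. Is there a smaller example, or one made of Lipschitz convex losses on a Euclidean ball? For stable algorithms with $\delta_0=0$ and constant $\varepsilon$, we have placed the best regret exponent of a general transformation between $1/2$ and $3/4$. What is its value?

## A Missing proofs for Section 3

### A.1 Proof of Lemma 3.5

Let $\theta=e^{-\varepsilon m/8}$, so that $\theta\le\delta/(6NT)$. The symbol $\bot$ has weight $1/\theta$.

**Privacy.** Let $P,P'$ be the sampling distributions on neighbors $Z,Z'$, and let $U=(\mathcal C(Z)\cap\mathcal C(Z'))\cup\{\bot\}$. An action in $\mathcal C(Z)\setminus U$ has depth zero in $Z'$, so its depth and score in $Z$ are at most one. Therefore $P(U^c)\le Ne^{1/4}\theta\le\delta/4$, and likewise for $P'$.

Scores on $U$ change by at most two. By Lemma 2.3, $P(\cdot\mid U)\approx_{(\varepsilon,0)}P'(\cdot\mid U)$. Hence every event $A$ satisfies
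$$P(A)\le P(A\mid U)+\frac\delta4\le e^\varepsilon\Big(P'(A)+\frac\delta4\Big)+\frac\delta4\le e^\varepsilon P'(A)+\delta.$$

**Utility.** If no action covers more than $3m$ entries, every action has excess loss at most $3m$. Otherwise Lemma 3.4 gives a candidate with score at least $m$, and hence weight at least $1/\theta^2$. The outcomes with score at most $m/2$, including $\bot$, then have total probability at most $(N+1)\theta\le1/T$. Every other outcome has excess loss at most $4m$. Since excess loss never exceeds $T$, its expectation is at most $4m+1$. ∎

## B Missing proofs for Section 4

### B.1 Proof of Corollary 4.2

An action is a sequence $x=(x^k)_{k\ge1}$, where $x^k$ is an action of $\mathcal P_{2^k}$ and all but finitely many components are defaults. The losses are $x\mapsto k^{-3}\ell(x^k)$, for $k\ge1$ and $\ell$ a loss of $\mathcal P_{2^k}$. Every such $\ell$ takes the value one somewhere, since each share is defined at the coordinate $\varnothing$. So the loss reveals $k$.

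Give component $k$ its own losses, and a blank in every other round. The comparator separates over components, and blanks contribute no regret. The total regret is therefore $\sum_kk^{-3}\mathbf{Reg}^{(k)}_T$.

For (a), take the product of the distributions that Algorithm 1 maintains in the components. At most one factor changes per round. The product is thus $(\eta,\delta_0)$-stable and $\delta_0$-multiplicative. It also satisfies $\mu_{t+1}\ge\kappa\mu_t$, so step 4 applies to it directly.

For (b), run the algorithm of Section 3.2 independently in every component with parameters $(\varepsilon/2,\delta/2)$. A component that sees only blanks plays its default. Changing one loss affects at most two components, so the whole algorithm is $(\varepsilon,\delta)$-DP. All components use the same switching times, and each sees a shuffled sequence.

In both cases $\log M=O(k)$ in component $k$. The regret bounds follow from $\sum_kk\cdot k^{-3}<\infty$. For the lower bound, apply Theorem 3.1(c) to component $k=\lceil\log_2T\rceil$. ∎

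### B.2 Proof of Proposition 4.3

**Lower bound.** Given Theorem 3.1(c), it suffices to prove a bound of $\Omega(\sqrt T)$. Consider the two level-one records whose share values are all $1$ and all $2$, respectively. Every share is defined at $\varnothing$, so no action covers both. Present an independent uniform choice of these two records in each round. Any learner has expected loss at least $T/2$, while the best action has expected loss $T/2-\Omega(\sqrt T)$.

**Upper bound.** Regret $T$ is trivial. For the other term, form a set $W\subseteq[T]$ by including each round independently with probability $p=\delta/2$.

A *schedule* starts at $x^\circ$ and has at most three instructions $(t,a,b,\tau)$, with distinct times $t$ and with $a,b\le t$. After round $t$, such an instruction moves to $(\tau,c_\tau(z_a)\cup c_\tau(z_b))$ if $a,b\in W$ and this is an action. Otherwise it moves to $x^\circ$. There are $T^{O(1)}$ schedules. Run the algorithm of Theorem 2.6 with privacy parameter $\delta/2$, using the schedules as experts.

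Suppose two inputs differ in round $i$, and condition on a set $W$ with $i\notin W$. Each schedule recommends the same actions on both inputs, and its losses differ only in round $i$. The two output laws are then within total variation distance $1-e^{-\delta/2}\le\delta/2$. Since $\Pr[i\in W]=\delta/2$, the algorithm is $(0,\delta)$-DP.

Let $x^\star$ be a best action for the full input. Apply Lemma 3.3 to the input with all rounds outside $W$ blanked. The resulting sequence $(y_t)$ is followed by some schedule.

Let $B_t$ be the event that $x^\star$ covers the original $z_t$ and $y_t$ does not. It depends only on $W\cap[t-1]$. If $B_t$ holds and $t\in W$, then $t$ is a miss, so $p\sum_t\Pr[B_t]\le3$. The best schedule therefore has expected loss at most $6/\delta$ above that of $x^\star$. Given $W$, the losses of the schedules are fixed in advance. Theorem 2.6 now gives regret $(\sqrt T+1/\delta)\cdot\mathrm{polylog}(T)$. ∎

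### B.3 Proof of Proposition 4.4

**(i)** Exact multiplicative updates commute, so $\mu_t$ does not depend on the order of the first $t-1$ losses. If two neighbors differ among these losses, move the differing loss to position $t-1$. Both versions of $\mu_t$ are then related by $\approx_{(\eta,\delta_0)}$ to one common distribution. Hence a draw from $\mu_t$ is $(2\eta,4\delta_0)$-DP. Drawing independently in each round preserves the regret and is $(\varepsilon,\delta)$-DP by Lemma 2.4.

**(ii)** In round $t$, draw independently from the distribution proportional to $\mu_1(x)\exp(-\lambda\sum_{r<t}\ell_r(x))$. This is $(\varepsilon,\delta)$-DP by Lemmas 2.3 and 2.4. Let $L=\sum_t\ell_t$. Applying Lemma 2.5 in each round and telescoping bounds the expected loss by
$$-\frac1\lambda\ln\mathbb E_{\mu_1}e^{-\lambda L}+\frac{\lambda T}8.\tag{2}$$

For the analysis, run the stable algorithm on $T$ independent uniform draws from $\ell_1,\dots,\ell_T$. Let $\rho$ be the law of its action in a uniformly random round. Each action is independent of the loss drawn in its round, so $\mathbb E_\rho L\le L(x)+R$ for every $x$.

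Stability with $\delta_0=0$ gives $\rho\le e^{\eta T}\mu_1$. By Jensen's inequality,
$$\mathbb E_{\mu_1}e^{-\lambda L}\ge e^{-\eta T}\,\mathbb E_\rho e^{-\lambda L}\ge e^{-\eta T-\lambda(L(x)+R)}.$$
Substituting into (2) proves the claim. ∎
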